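# Sharing dK-Series with Minimax-Optimal Error under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensitive graph can be shared by publishing a private version of its dK-2 series, the number of edges joining each pair of degrees, and generating a graph from it. Sala et al. bounded the expected squared error of such a release by $O(\Delta^4/\epsilon^2)$, where $\Delta$ is the maximum degree. We determine the optimal error up to a constant factor. Let $0<\epsilon\le1$, $1\le\Delta<n$ and $\Delta\le m\le n\Delta/2$. On $n$-node graphs with at most $m$ edges and degrees at most $\Delta$, the optimal worst-case error under $\epsilon$-edge privacy is
$$\Theta\big(\min\{m^2,\ m\Delta/\epsilon,\ \Delta^4/\epsilon^2\}\big).$$

The upper bound comes from a guarantee for individual graphs. Without knowing $m$ or $\Delta$, our algorithm matches an oracle that knows which entries exceed their noise level, up to a constant factor and an additive $O(1/\epsilon^2)$. Both results extend to dK-series of every fixed order and to every fixed $\ell_p$ norm with $1\le p<\infty$. For dK-2 and squared error, we also construct in polynomial time a simple graph, possibly with a different number of nodes, whose series meets the same guarantee. Finally, for fixed $\epsilon$, a second algorithm releases dK-2 with squared error $O(m\mu+\log^2n)$ when no node has more than $\mu$ neighbors of equal degree.

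**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; K.4.1 [Computers and Society]: Public Policy Issues, Privacy

**General Terms:** Algorithms, Security, Theory

**Keywords:** Differential Privacy, Graph Models, Joint Degree Distribution

## 1. INTRODUCTION

Measured social and communication graphs are valuable to researchers, but their edges are often confidential. Sala, Zhao, Wilson, Zheng and Zhao [16] proposed to summarize such a graph by its dK-2 series [13], perturb the summary under differential privacy, and distribute graphs generated from the result. Their main algorithm, DRC, partitions the series by degree and calibrates noise separately in each part. Their analysis places its expected squared error between $\Omega(\Delta^2/\epsilon^2)$ and $O(\Delta^4/\epsilon^2)$.

These bounds describe the noise of one algorithm. They do not say what other algorithms can achieve, and they do not cover the generated graph, since a noisy series need not belong to any graph. This leaves a basic question: *how much error does privacy force on a dK-series, and can an actual graph attain that error?*

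**Our approach: locate the large entries before perturbing them.** The entry $F_{ij}$ for degrees $i\le j$ can be protected by noise of size about $j/\epsilon$. If $F_{ij}$ is smaller than that, it is better to report zero. An oracle that makes this choice correctly for each entry has squared error of order
$$\sum_{i\le j}\min\{F_{ij},\,j/\epsilon\}^2. \tag{1}$$
We show that no post-processing of the usual entrywise release can match (1). However, adding an edge moves counts only between nearby entries. A smoothed count over a large box of degrees is therefore much less sensitive than a single entry. By testing boxes of all sizes, we discard nearly empty regions reliably enough to match the oracle.

We obtain the following results for $0<\epsilon\le1$.

1. One $\epsilon$-edge-private algorithm has error at most a constant times (1), plus $O(1/\epsilon^2)$, on every graph (Theorems 1 and 2).
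2. For $1\le\Delta<n$ and $\Delta\le m\le n\Delta/2$, the optimal worst-case error is $\Theta(\min\{m^2,m\Delta/\epsilon,\Delta^4/\epsilon^2\})$. The lower bound also holds for $(\epsilon,\delta)$-privacy with $\delta\le\epsilon/30$ (Theorem 3). Under node privacy, ignoring running time, the same formula holds with $\epsilon/\Delta$ in place of $\epsilon$ (Corollary 2).
3. For fixed $\epsilon$, error $O(m\mu+\log^2 n)$ is attainable when no node has more than $\mu$ neighbors of equal degree. This can be polynomially smaller than (1). The term $m\mu$ is necessary for $3\le\mu\le m\le n/2$ (Theorem 4).
4. The guarantee in item 1 is attained by the series of a simple graph, on a new node set, computed in polynomial time (Theorem 5).

We prove the first two results for every fixed order $K$ and every fixed $\ell_p$ norm, $1\le p<\infty$.

For example, fix $\epsilon$ and consider sparse graphs with $m=\Theta(n)$ and $\Delta=\Theta(\sqrt n)$, the degree range discussed in [16]. The earlier bound is $O(n^2)$, and the optimum is $\Theta(n^{3/2})$. For dense graphs, the earlier bound is $O(n^4)$ and the optimum is $\Theta(n^3)$.

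## 2. dK-SERIES AND DIFFERENTIAL PRIVACY

This section reviews earlier work and the ideas we borrow from it. It then fixes the privacy model and defines the dK-series.

### 2.1 Background and Goals

**Private dK-Series.** The closest work is [16] and its correction by Proserpio, Goldberg and McSherry [14]. The latter observed that DRC leaves zero entries unperturbed, which breaks its privacy proof. They proved that Laplace noise of scale $4\max(i,j)/\epsilon$ on *every* entry is private. Over degrees up to $\Delta$, this gives squared error $\Theta(\Delta^4/\epsilon^2)$. They also treated triangles and 4-cycles indexed by degree.

Wang and Wu [18] calibrate noise to smooth sensitivity under $(\epsilon,\delta)$-privacy. Iftikhar et al. use microaggregation [11] and, for node privacy, graph projection [12]. We know of no published work that determines the optimal total error in terms of the number of edges.

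**Sparse Data.** The benchmark (1) is the keep-or-kill oracle risk of Donoho and Johnstone [8]. Thresholding noisy counts is standard in private data release [6], and it approaches such benchmarks up to logarithmic factors. What is new in Theorem 2 is that no such factor is lost.

Our algorithm builds on private hierarchical decompositions, in particular geometric privacy budgets [5] and the depth-independent noise of PrivTree [19]. Smoothing over degrees to lower sensitivity appears in the blurry degree distribution of Raskhodnikova et al. [15]. We use smoothed counts only to select entries, and then estimate the unsmoothed series.

**Graph Generation.** Realizable dK-2 series were characterized in [2, 7, 17], and we use the degree-balancing idea from those works. Gjoka et al. [10] repair an estimated series to make it realizable. Our goal is a repair whose error is provably within the bound for the release itself.

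### 2.2 Differential Privacy

Graphs are simple and have a public set of $n$ nodes. Two graphs are *edge neighbors* if they differ in one edge. They are *node neighbors* if they differ only in edges at one node. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$$
for all neighbors $G,G'$ and events $O$. It is $\epsilon$-private if $\delta=0$. We mean edge neighbors unless we say otherwise, and we always require privacy on all $n$-node graphs.

We use the following standard facts [9].

- Adding independent $\mathrm{Lap}(b_i)$ noise to statistics $f_i$ is $\epsilon$-private if $\sum_i|f_i(G)-f_i(G')|/b_i\le\epsilon$ for all neighbors. For integer statistics, the same holds for integer noise with probabilities proportional to $e^{-|k|/b_i}$.
- Privacy parameters add under adaptive composition and are preserved by post-processing.
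- For graphs $k$ neighbor steps apart, the privacy inequality holds with $(k\epsilon,\,ke^{k\epsilon}\delta)$.

Throughout, $0<\epsilon\le1$, $n\ge K\ge2$ and $1\le p<\infty$. The positive constants $c,C$ depend only on $K$ and $p$ and may change between lines. Running times treat arithmetic and noise sampling as unit-cost operations.

### 2.3 The dK-Series

DEFINITION 1. *A* cell *$z$ is an isomorphism class of connected $K$-node graphs whose nodes carry positive integer labels. The* dK-series *of $G$ is the vector $F=F(G)$, where $F_z$ counts the $K$-sets of nodes that induce $z$ when each node is labeled by its degree in $G$.*

For $K=2$, a cell is an unordered pair $\{i,j\}$, and $F_{ij}$ counts the edges with end degrees $i$ and $j$.

Let $x(z)\in\mathbb Z^K$ be the sorted label vector of $z$, and let $d(z)$ be its largest entry. At most $2^{K^2}$ cells share a label vector. The *scale* $D(z)$ is the power of two with $D(z)\le d(z)<2D(z)$. The scale of an edge is defined in the same way from its larger end degree. Sums over $D$ or $s$ always run over powers of two.

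The *error* of an estimate $\widehat F$ is $\mathbb E\|\widehat F-F\|_p^p$. The case $K=p=2$ is the measure used in [16].

DEFINITION 2. *The* oracle error *of $G$ is*
$$B_p(G)=\sum_z\min\{F_z,\ d(z)^{K-1}/\epsilon\}^p .$$

## 3. FIRST STEPS

We first bound the effect of one edge on the series. We then show that entrywise perturbation cannot attain the oracle error, which motivates the algorithm of Section 4.

### 3.1 Sensitivity by Scale

Put $\kappa=(K-1)!\,3^{K-2}$. Call a $K$-set *$D$-bounded* if it induces a connected subgraph and all its nodes have degree at most $3D$.

LEMMA 1. *Each edge lies in at most $\kappa D^{K-2}$ $D$-bounded sets.*

PROOF. Grow the set from the edge, adding one adjacent node at a time. When it has $j$ nodes, there are at most $3Dj$ choices. Multiply over $j=2,\dots,K-1$. □

Let $G'=G+uv$, and let $d_u,d_v$ be degrees in $G'$. Define
$$\alpha_D=\sum_{y\in\{u,v\}}\frac{d_y}{D}\,\mathbf 1[d_y\le3D].$$
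Summing two geometric series gives $\sum_D\alpha_D\le12$. A connected set that meets $\{u,v\}$ contains an edge at $u$ or $v$. So Lemma 1 gives
$$\#\{D\text{-bounded sets of }G'\text{ that meet }\{u,v\}\}\le\kappa\alpha_DD^{K-1}. \tag{2}$$

The next lemma is the degree-dependent calibration of [14, 16], in the form we need.

LEMMA 2. $\sum_zD(z)^{1-K}|F_z(G')-F_z(G)|\le24\kappa$.

PROOF. A set whose contribution to a cell of scale $D$ changes must meet $\{u,v\}$ and be $D$-bounded in $G'$. It changes at most two cells, each by one. Apply (2) and sum over $D$. □

### 3.2 The Limit of Entrywise Perturbation

Let $K=2$, and consider the corrected DRC release $Y_z=F_z+\mathrm{Lap}(4d(z)/\epsilon)$. The following bound covers every way of denoising $Y$, including thresholding and isotonic regression.

PROPOSITION 1. *Let $D\ge4$ be an integer, and let $n\ge4D(\ln D)/\epsilon$. For every estimator computed from $Y$, some graph with $B_2(G)\le4D^2/\epsilon^2$ has squared error at least $D^2(\ln D)^2/(8\epsilon^2)$.*

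PROOF. Put $g=\lfloor2(\ln D)/\epsilon\rfloor\ge(\ln D)/\epsilon$. For $D\le i<2D$, let $G_i$ consist of $g$ disjoint stars with $i$ leaves each, together with isolated nodes. Its only nonzero entry is $F_{1i}=gi$, so $B_2(G_i)\le4D^2/\epsilon^2$.

The density of $Y$ under $G_i$ is at most $e^{g\epsilon/4}\le\sqrt D$ times its density under the empty graph. The $D$ events $\|\widehat F-F(G_i)\|_2<gD/2$ are disjoint. Their probabilities under the respective graphs $G_i$ therefore sum to at most $\sqrt D$. One of these probabilities is at most $1/2$, and the error on that graph is at least $(gD)^2/8$. □

## 4. ACCURACY VIA SCREENING

We now present the Screen and Perturb algorithm (SaP). We describe its measurements, prove that it is private, and then bound its error on every graph.

### 4.1 The Screen and Perturb Algorithm

**Boxes.** For powers of two $s\le D<n$, partition the shell
$$\{x\in\mathbb Z_{\ge0}^K: D\le\|x\|_\infty<2D\}$$
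into cubes of the form $sa+\{0,\dots,s-1\}^K$ with $a\in\mathbb Z^K$. These are the *boxes of scale $D$ and side $s$*. We say that a box contains the cell $z$ if it contains $x(z)$. A cell of scale $D<n$ lies in exactly one box of each side $1,2,4,\dots,D$.

**Smoothed Counts.** For a box $Q$ of scale $D$ and side $s$, define
$$\psi_Q(x)=\max\Big\{0,\ 1-\frac2s\,\mathrm{dist}_\infty(x,Q)\Big\},\qquad M_Q=\sum_z\psi_Q(x(z))F_z .$$
The *support* of $Q$ is the set of lattice points where $\psi_Q>0$. These are the points at distance less than $s/2$ from $Q$. Three properties follow.

- **(P1)** $\psi_Q$ takes values in $[0,1]$, equals 1 on $Q$, and is $(2/s)$-Lipschitz in $\ell_\infty$.
- **(P2)** The support has at most $(2s)^K$ points, and each satisfies $D/2<\|x\|_\infty\le3D-1$.
- **(P3)** Over all scales, a point is in the support of at most $2^K$ boxes of side $s$. Indeed, each coordinate is at distance less than $s/2$ from at most two grid intervals.

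**The Algorithm.** Put
$$\Lambda=100\cdot2^{K+1}\kappa,\qquad \tau_D=3\Lambda D^{K-1}/\epsilon .$$
Write $\tau_z$ or $\tau_Q$ for this value at the scale of a cell $z$ or a box $Q$. All noise variables below are independent.

1. *Screen.* A box $Q$ of side $s$ *passes* if $M_Q+\mathrm{Lap}(\tau_Q/\sqrt s)\ge\tau_Q$.
2. *Select.* Let $\mathcal Z$ be the set of cells $z$ with $d(z)<n$ such that every box containing $z$ passes.
3. *Perturb.* For $z\in\mathcal Z$, let $\widehat F_z$ be $F_z+\mathrm{Lap}(\tau_z)$, rounded to the nearest integer. For other cells, let $\widehat F_z=0$.

At a given scale, all boxes face the same threshold, but larger boxes receive less noise.

### 4.2 Theoretical Analysis

**Privacy.** The key fact is that all the screening tests together have bounded sensitivity, however many scales and sides there are.

LEMMA 3. *Let $G'=G+uv$, and write $D_Q,s_Q$ for the scale and side of $Q$. Then*
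$$\sum_Q\sqrt{s_Q}\;D_Q^{1-K}\,|M_Q(G')-M_Q(G)|\le\Lambda .$$

PROOF. View $M_Q$ as a sum over connected $K$-sets, and fix $D$ and $s$. If a set's contribution to a box of scale $D$ changes, then the set meets $\{u,v\}$. By (P2), it is also $D$-bounded in $G'$. By (P3), it contributes to at most $2^{K+1}$ boxes of side $s$ in the two graphs together.

By Lemma 1, at most $\kappa D^{K-2}$ of these sets contain both $u$ and $v$. Each of their contributions changes by at most 1.

Every other such set is connected in both graphs, and its sorted degree vector moves by at most 1 in $\ell_\infty$. By (P1), each of its contributions changes by at most $2/s$. Using (2), we get
$$\sum_{Q:\,D_Q=D,\ s_Q=s}|M_Q(G')-M_Q(G)|\le2^{K+1}\kappa D^{K-1}\Big(\frac1D+\frac{2\alpha_D}{s}\Big).$$

Multiply by $\sqrt s\,D^{1-K}$ and sum over $D$ and $s\le D$. We have $\sum_ss^{-1/2}<3.5$ and $\sum_{s\le D}\sqrt s<3.5\sqrt D$. The total is therefore at most $2^{K+1}\kappa\,(3.5^2+2\cdot12\cdot3.5)<\Lambda$. □

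THEOREM 1. *The release of $(\mathcal Z,\widehat F)$ by SaP is $(2\epsilon/3)$-private.*

PROOF. Step 1 is $(\epsilon/3)$-private by Lemma 3, and Step 2 is post-processing. For each fixed $\mathcal Z$, Step 3 is $(\epsilon/3)$-private by Lemma 2, since $24\kappa\le\Lambda$. □

The remaining third of the budget is used in Section 6.

**Error Analysis.** A selected cell costs about $\tau_z^p$. We charge this cost to the oracle error of nearby cells.

LEMMA 4. $\mathbb E\sum_{z\in\mathcal Z}\tau_z^p\le C\,(B_p(G)+\epsilon^{-p})$.

PROOF. Put $f_z=\min\{F_z,\tau_z\}$, so that $\sum_zf_z^p\le CB_p(G)$. Call $Q$ *heavy* if $M_Q\ge\tau_Q/2$, and *light* otherwise. A light box of side $s$ passes with probability at most $e^{-\sqrt s/2}$.

Let $Q$ be a heavy box of side $s$. The cells $y$ in its support have total count at least $\tau_Q/2\ge2^{1-K}\tau_Q$. By (P2), each has $\tau_y\ge2^{1-K}\tau_Q$. Hence $\sum_yf_y\ge2^{1-K}\tau_Q$.

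There are at most $Cs^K$ such cells, so Hölder's inequality gives $\tau_Q^p\le Cs^{K(p-1)}\sum_yf_y^p$. Summing over heavy boxes and using (P3),
$$\sum_{Q\text{ heavy of side }s}\tau_Q^p\le Cs^{K(p-1)}B_p(G). \tag{3}$$

Now consider a cell that lies in some heavy box. Assign it to the smallest such box, say of side $s$. If $s\ge2$, the cell's box of side $s/2$ is light. So the cell is selected with probability at most $e^{-\sqrt{s/2}/2}\le2e^{-\sqrt s/3}$. The last bound exceeds 1 when $s=1$, so it holds in that case too.

A box of side $s$ is assigned at most $Cs^K$ cells. By (3), all assigned cells together contribute at most
$$C\sum_ss^{Kp}e^{-\sqrt s/3}\,B_p(G)\le CB_p(G).$$

Each remaining cell of scale $D$ lies in a light box of side $D$. There are at most $CD^K$ cells of that scale. The remaining cells therefore contribute at most
$$C\sum_DD^K\tau_D^p\,e^{-\sqrt D/2}\le C\epsilon^{-p}.\qquad\square$$

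THEOREM 2. *For every graph $G$, every $0<\epsilon\le1$ and every $1\le p<\infty$, SaP satisfies*
$$\mathbb E\|\widehat F-F\|_p^p\le C\,\big(B_p(G)+\epsilon^{-p}\big),$$
*where $C$ depends only on $K$ and $p$. The algorithm itself does not depend on $p$.*

PROOF. Since $F_z$ is an integer, rounding at most doubles the noise in Step 3. That noise is independent of $\mathcal Z$. Lemma 4 therefore bounds the error on selected cells.

An unselected cell costs $F_z^p$. If $F_z<2\tau_z$, this is at most $2^pf_z^p$.

Otherwise put $a=F_z/(2\tau_z)\ge1$. Every box containing $z$ has $M_Q\ge F_z$, so it fails only if its noise is below $-a\tau_z$. Hence
$$\Pr[z\notin\mathcal Z]\le\sum_se^{-a\sqrt s}\le e^{-a}\sum_se^{1-\sqrt s}\le Ce^{-a}.$$
The expected cost of omitting $z$ is at most $C\tau_z^pa^pe^{-a}\le Cf_z^p$. Summing over $z$ completes the proof. □

**Running Time.** For fixed $K$, direct evaluation takes polynomial time. For $K=2$ and a graph with $m$ edges, we can work from large boxes to small ones, examining only the children of boxes that pass.

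Let $P_s$ be the expected number of examined boxes of side $s$ that pass. At most $4m$ boxes of that side have $M_Q>0$, and any other passes with probability at most $1/(2e)$. Each box has four children, and each scale has three top boxes. Thus
$$P_s\le4m+(4P_{2s}+3)/(2e),$$
which gives $P_s=O(m+1)$. With the nonzero counts stored in a hash table, SaP takes $O(n+m\log n)$ expected time.

## 5. OPTIMAL ERROR BOUNDS

This section constructs graphs on which every private mechanism has large error, and uses them to determine the optimal rates. It ends with a class of graphs on which even the oracle can be beaten.

Let $\mathcal G(n,m,\Delta)$ be the class of $n$-node graphs with at most $m$ edges and degrees at most $\Delta$. Define
$$\rho(m,\Delta,g)=\Delta^{p(K-1)}\min\Big\{\Big(\frac m\Delta\Big)^p,\ \ \frac m\Delta\,g^{p-1},\ \ \Delta^Kg^p\Big\}.$$
Changing its arguments by constant factors changes $\rho$ by at most a constant factor. For $K=p=2$,
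$$\rho(m,\Delta,1/\epsilon)=\min\{m^2,\ m\Delta/\epsilon,\ \Delta^4/\epsilon^2\}.$$

### 5.1 Hard Families of Graphs

DEFINITION 3. *A* test family *consists of graphs $G_\theta$, $\theta\in\{0,1\}^q$, on a common node set, together with a set of* test cells. *Flipping one bit of $\theta$ takes at most $\lceil1/\epsilon\rceil$ neighbor steps. Each test cell $z$ has an assigned bit and a* gap *$\gamma_z>0$, such that $F_z(G_\theta)=0$ when the bit is 0 and $F_z(G_\theta)\ge\gamma_z$ when it is 1. The* weight *of the family is $\sum_z\gamma_z^p$.*

The next lemma is a standard private version of Assouad's argument; see [1].

LEMMA 5. *If $\delta\le\epsilon/30$, every $(\epsilon,\delta)$-private mechanism has error at least $\frac1{30}\sum_z(\gamma_z/2)^p$ on some member of a test family.*

PROOF. Fix a test cell $z$ and all bits except its own. Let $\pi_0,\pi_1$ be the probabilities that $\widehat F_z\ge\gamma_z/2$ under the two values of that bit. Since $\lceil1/\epsilon\rceil\le2/\epsilon$,
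$$\pi_1\le e^2\pi_0+2e^2\delta/\epsilon\le e^2\pi_0+\tfrac12 .$$
It follows that $\pi_0+(1-\pi_1)\ge1/(2e^2)>1/15$. So for uniformly random $\theta$, the error in cell $z$ is at least $\gamma_z/2$ with probability at least $1/30$. Sum over the test cells. □

LEMMA 6. *Let $D\ge4K$ be a power of two, and let $m\ge2D$ be real. There is a test family for edge privacy of weight at least $c\rho(m,D,1/\epsilon)$, and one for node privacy of weight at least $c\rho(m,D,D/\epsilon)$. In both, the graphs have at most $m$ edges and at most $6D+2m/D$ nodes, and all edges and test cells have scale $D$.*

PROOF. *Parameters.* Put $w=\lfloor D/(2K)\rfloor$, so $w\ge2$ and $w\ge D/(4K)$. Put $g_0=\lceil1/\epsilon\rceil$ for edge privacy, and $g_0=w\lceil1/\epsilon\rceil$ for node privacy. Define
$$N=\max\{1,\lfloor m/(8KD)\rfloor\},\qquad g=\min\{N,g_0\},\qquad q=\min\{\lfloor N/g\rfloor,\,w^K\}.$$

*Slots.* Choose disjoint intervals $I_1,\dots,I_K\subset[D,2D)$ of $2w$ integers each. Split $I_K$ into $w$ pairs $\{i,i+1\}$. A *slot* $(\sigma,i)$ consists of a vector $\sigma\in I_1\times\dots\times I_{K-1}$ and the smaller element $i$ of a pair. There are at least $w^K$ slots.

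Take the first $q$ slots in lexicographic order. Give each a bit and $g$ nodes, called *hubs*. List the hubs slot by slot and cut the list into blocks of $w$ hubs, the last possibly shorter. A fully used $\sigma$ has $gw$ hubs, so the hubs in a block share the same $\sigma$.

*Graphs.* For each block, create sets $U_1,\dots,U_{K-1}$ of $w$ new nodes each, and $2D$ new *pad* nodes. Add edges within the block as follows.

1. Join every hub to every node of every $U_a$.
2. Add edges to the first $2D-1$ pads so that nodes of $U_a$ have degree $\sigma_a$ and hubs of slot $(\sigma,i)$ have degree $i$. This is possible because the current degrees are below $D$ and the targets lie in $[D,2D)$.
3. Join a hub to the last pad exactly when its slot's bit is 1.

There is one exception. If $qg<w$, there is a single block, and we do not pad the sets $U_a$. Their nodes then have degree $qg$.

*Size.* Pads have degree at most $Kw\le D/2$, so every edge has scale $D$. A block has at most $3D$ nodes and at most $2DKw\le D^2$ edges. There are $\lceil qg/w\rceil$ blocks, and $qg\le N$. The number of nodes is therefore at most $3D+12KN\le6D+2m/D$.

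If $qg\ge w$, the number of edges is at most $2D^2qg/w\le8KDN$. In the exceptional case it is at most $2DN$. Both bounds are at most $m$ when $N\ge2$. When $N=1$, we are in the exceptional case, and $2D\le m$.

*Flipping a bit.* A flip changes $g\le g_0$ edges, which suffices for edge privacy. For node privacy, either $g=g_0$ is a multiple of $w$, or $g=N$ and $q=1$. In both cases a slot occupies $\lceil g/w\rceil\le\lceil1/\epsilon\rceil$ blocks. The flip rewires only the last pad in each of them.

*Test cells.* The test cell of $(\sigma,i)$ is the star with center label $i+1$ and leaf labels $\sigma_1,\dots,\sigma_{K-1}$. In the exceptional case, all leaf labels are $qg$ instead. These cells are distinct.

If the bit is 1, any hub of the slot, with one node from each $U_a$ of its block, induces this cell. The count is then at least $gw^{K-1}$. Conversely, any set that induces the cell is connected, so it lies in one block. That block has vector $\sigma$ and contains a hub of degree $i+1$, which forces the bit to be 1. So the gap is $gw^{K-1}$.

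*Weight.* If $N\le g_0$, then $qg^p=N^p$. Otherwise $qg^p\ge\min\{Ng_0^{p-1}/2,\ w^Kg_0^p\}$. Since $N\ge m/(16KD)$ and $w\ge D/(4K)$, the weight $qg^pw^{p(K-1)}$ is at least $c\rho(m,D,g_0)$. This gives both claims. □

### 5.2 Matching Upper and Lower Bounds

THEOREM 3. *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/30$. Let $n,m,\Delta$ be integers with $K-1\le\Delta<n$ and $\Delta\le m\le n\Delta/2$. Then*
$$\inf_{\mathcal A}\ \max_{G\in\mathcal G(n,m,\Delta)}\mathbb E\|\mathcal A(G)-F(G)\|_p^p=\Theta\big(\rho(m,\Delta,1/\epsilon)\big),$$
*where $\mathcal A$ ranges over $(\epsilon,\delta)$-edge-private mechanisms and the constants depend only on $K$ and $p$.*

PROOF. *Upper bound.* Write $\rho=\rho(m,\Delta,1/\epsilon)$. By Lemma 1, $\|F\|_1\le\kappa m\Delta^{K-2}$. At most $C\Delta^K$ cells are nonzero, and each has $d(z)\le\Delta$. With $b=\Delta^{K-1}/\epsilon$, we get
$$B_p(G)\le\min\{\|F\|_1^p,\ \ \|F\|_1b^{p-1},\ \ C\Delta^Kb^p\}\le C\rho. \tag{4}$$
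If $m/\Delta\ge1/\epsilon$, then $\rho\ge\epsilon^{-p}$, and Theorem 2 gives the claim. Otherwise the first term in the definition of $\rho$ is the smallest. The zero estimate then has error at most $\|F\|_1^p\le C\rho$.

*Lower bound for $\Delta\ge96K$.* Choose a power of two $D\in(\Delta/24,\Delta/12]$, and put $m'=\max\{2D,m/48\}\le m$. Apply Lemma 6 to $D$ and $m'$. The resulting graphs have degrees below $\Delta$ and at most $\Delta/2+\max\{4,m/\Delta\}\le n$ nodes. After adding isolated nodes, they lie in $\mathcal G(n,m,\Delta)$. Lemma 5 gives error at least $c\rho(m',D,1/\epsilon)\ge c\rho$.

*Lower bound for $\Delta<96K$.* Here $\rho\le C\min\{m,1/\epsilon\}^p$. Put
$$g=\min\{\lfloor n/K\rfloor,\ \lfloor m/(K-1)\rfloor,\ \lceil1/\epsilon\rceil\}.$$
Since $g\ge1$ and $n\ge2m/\Delta$, we have $g\ge c\min\{m,1/\epsilon\}$. Take $g$ disjoint stars with $K-1$ leaves each, together with isolated nodes. Deleting one edge from each star leaves no connected $K$-set. These two graphs form a test family with gap $g$, and Lemma 5 applies. □

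In particular, for dK-2 the bound $\Delta^4/\epsilon^2$ has the optimal order exactly when $m=\Omega(\Delta^3/\epsilon)$.

**Degree Profiles.** SaP also adapts to the way edges are spread across scales, without being told.

COROLLARY 1. *Let $(m_D)$ be budgets, each either zero or at least $2D$, and let $n\ge4\sum_Dm_D$. Consider the $n$-node graphs with at most $m_D$ edges of scale $D$ for every $D$. Let $\mathrm{OPT}$ be the optimal worst-case error on this class under $(\epsilon,\delta)$-edge privacy, where $\delta\le\epsilon/30$. On this class, the error of SaP is*
$$O\Big(\sum_D\rho(m_D,D,1/\epsilon)+\epsilon^{-p}\Big)=O(\mathrm{OPT}+\epsilon^{-p}).$$

PROOF. A set counted in a cell of scale $D$ contains an edge of scale $D$. By Lemma 1, these cells have total count at most $\kappa m_DD^{K-2}$. Arguing as in (4) at each scale, and using Theorem 2, gives the first bound.

Scales below $4K$ contribute at most $C\epsilon^{-p}$ to the sum. For the other scales with $m_D>0$, take the disjoint union of the families from Lemma 6, with separate bits. It uses at most $4\sum_Dm_D$ nodes. The family of scale $D$ contributes only to cells of scale $D$. So the union is a test family, and the weights add. Lemma 5 gives the second bound. □

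For example, consider a power-law profile with $m_D=O(nD^{2-\beta})$ up to $\Delta=n^{1/(\beta-1)}$, for a fixed $\beta\in(2,3)$. The squared dK-2 error of SaP is then $O(\Delta^2/\epsilon+1/\epsilon^2)$.

**Node Privacy.** We use the following extension theorem of Borgs, Chayes, Smith and Zadik [3]. Suppose a mechanism on a subset of a metric space satisfies $\Pr[\mathcal A(x)\in O]\le e^{\epsilon'\mathrm{dist}(x,y)}\Pr[\mathcal A(y)\in O]$ for all $x,y$ in that subset and all $O$. Then some mechanism on the whole space satisfies this inequality with $2\epsilon'$ and has the same output distributions on the subset.

COROLLARY 2. *Under the hypotheses of Theorem 3, the optimal worst-case error on $\mathcal G(n,m,\Delta)$ under $(\epsilon,\delta)$-node privacy is $\Theta(\rho(m,\Delta,\Delta/\epsilon))$. No bound on running time is claimed.*

PROOF. The lower bound follows as in Theorem 3, using the node family of Lemma 6. The star family for $\Delta<96K$ is also a test family for node privacy.

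For the upper bound, two graphs of the class at node distance $k$ differ in at most $2k\Delta$ edges. Run the pure mechanism of Theorem 3 with parameter $\epsilon/(4\Delta)$. On the class, it satisfies the hypothesis of the extension theorem with $\epsilon'=\epsilon/2$. Its extension has the required privacy and error. □

### 5.3 Graphs with Diverse Neighborhoods

In Lemma 6, a hub has many neighbors of the same degree. When this does not happen, we can do better than the oracle.

Let $K=p=2$. Let $h_v(j)$ be the number of neighbors of $v$ that have degree $j$, and put $\mu(G)=\max_{v,j}h_v(j)$. We perturb the degrees, count edges by their noisy degrees, and remove the resulting bias. The last step is a discrete form of classical Laplace deconvolution; see [4] for its use in privacy.

THEOREM 4. *For $0<\epsilon\le1$, there is a polynomial-time $\epsilon$-edge-private mechanism whose squared dK-2 error, on every graph with at most $m$ edges, is at most*
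$$C\epsilon^{-12}\big(m\,\mu(G)+\log^2n\big).$$
*Conversely, let $3\le\mu\le m\le n/2$ be integers, and let $\delta\le\epsilon/30$. Every $(\epsilon,\delta)$-edge-private mechanism has squared error at least $c\,m\mu$ on some graph with at most $m$ edges and $\mu(G)\le\mu$.*

PROOF. *Mechanism.* Put $r=e^{-\epsilon/4}$. Release $\tilde d_v=d_v+Z_v$, where the $Z_v$ are independent and $\Pr[Z_v=k]=\frac{1-r}{1+r}r^{|k|}$. This is $(\epsilon/2)$-private.

Let $T$ be the set of noisy degrees that occur. For $k,l\in T$, let $A_{kl}$ be the number of ordered adjacent pairs with noisy degrees $(k,l)$, plus independent $\mathrm{Lap}(4/\epsilon)$ noise. For fixed noisy degrees, this is also $(\epsilon/2)$-private.

Let $e_k$ be the unit vectors indexed by $\mathbb Z$, and define
$$\phi(k)=\frac{(1+r^2)e_k-re_{k-1}-re_{k+1}}{(1-r)^2},\qquad\widehat J=\sum_{k,l\in T}A_{kl}\,\phi(k)\otimes\phi(l).$$
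Report $\widehat J_{ij}$ for $1\le i<j$, and $\widehat J_{ii}/2$ on the diagonal.

*Error.* It suffices to bound the Frobenius distance from $\widehat J$ to $J=\sum e_{d_u}\otimes e_{d_v}$, where the sum is over ordered adjacent pairs.

Substituting the distribution of $Z_v$ gives $\mathbb E\,\phi(\tilde d_v)=e_{d_v}$. Also $\|\phi(k)\|_2^2\le C\epsilon^{-4}$. So the vectors $\xi_v=\phi(\tilde d_v)-e_{d_v}$ are independent and centered, with $\mathbb E\|\xi_v\|_2^2\le C\epsilon^{-4}$. Apart from the Laplace noise, $\widehat J-J$ equals
$$\sum_v(\xi_v\otimes h_v+h_v\otimes\xi_v)+\sum_{uv\in E}(\xi_u\otimes\xi_v+\xi_v\otimes\xi_u).$$
Within each sum, distinct terms have expected inner product zero. Since $\sum_v\|h_v\|_2^2\le2m\mu(G)$, the expected squared norm is at most $C(\epsilon^{-4}m\mu(G)+\epsilon^{-8}|E|)$.

The Laplace noise contributes at most $C\epsilon^{-10}\,\mathbb E|T|^2$. At most $2\sqrt{|E|}$ nodes have degree above $\sqrt{|E|}$, so
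$$|T|\le3\sqrt{|E|}+1+2\max_v|Z_v|.$$
A union bound on the tails of the $Z_v$ gives $\mathbb E|T|^2\le C(|E|+\epsilon^{-2}\log^2n)$. As $|E|\le m\mu(G)$, the upper bound follows.

*Lower bound.* Put $t=\lfloor\sqrt{m/\mu}\rfloor$. Take nodes $a_1,\dots,a_t$ and disjoint sets $U_1,\dots,U_t$ of $\mu-1$ nodes each. Join $a_k$ to all of $U_l$ when $k+l>t$. Attach a separate leaf to $a_k$ exactly when $\theta_k=1$.

This uses at most $\mu t^2\le m$ edges and $(\mu+1)t\le n$ nodes. Nodes of $U_l$ have degree $l$. The degrees $k(\mu-1)+\theta_k$ of the $a_k$ are distinct. Hence $\mu(G_\theta)\le\mu$.

For $k>t/2$, the degree $k(\mu-1)+1$ exceeds $t$, so it occurs exactly when $\theta_k=1$. The cells $\{l,\ k(\mu-1)+1\}$ with $t-k<l\le t$ are therefore test cells for $\theta_k$, with gap $\mu-1$. There are at least $t^2/4$ such cells in total. The weight is at least $c\,m\mu$, and Lemma 5 applies. □

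To compare with the oracle, recall that the *half graph of order $t$* has nodes $a_1,\dots,a_t,b_1,\dots,b_t$ and edges $a_kb_l$ for $k+l>t$. Both $a_k$ and $b_k$ have degree $k$. On $\Delta$ disjoint half graphs of order $\Delta$, we have $\mu(G)=1$ and $B_2(G)=\Theta(\Delta^4)$. For fixed $\epsilon$, Theorem 4 gives error $O(\Delta^3)$.

## 6. END-TO-END GRAPH GENERATION

Sala et al. report that their generator fails when the series carries too much noise [16]. We now convert every output of SaP into a simple graph while preserving the bound of Theorem 2. In this section $K=p=2$, and $\|\cdot\|$ is the Euclidean norm.

### 6.1 Repairing the Series

Let $S$ be the set of degrees that occur in cells of $\mathcal Z$. Let $n_i$ be the number of nodes of $G$ with degree $i$. Suppose we have integer estimates $\hat n_i\in[0,n]$ for $i\in S$. Put $\eta_i=|\hat n_i-n_i|$ and
$$\mathcal E=\|\widehat F-F\|^2+|\mathcal Z|+\sum_{i\in S}i^2(1+\eta_i^2).$$

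Discarding small entries leaves nodes short of their intended degrees. Filling the shortfall with leaves would concentrate the added edges in a few cells, which is expensive in squared error. We spread these edges over many cells by using a half graph.

LEMMA 7. *Given $\mathcal Z$, $\widehat F$ and $(\hat n_i)$, one can construct in polynomial time a simple graph $H$ with $\|F(H)-F(G)\|^2\le C\mathcal E$.*

PROOF. If $\mathcal Z$ is empty, return the empty graph. Otherwise $\mathcal E\ge1$. For a vector $X$ indexed by unordered pairs, put $r_i(X)=X_{ii}+\sum_jX_{ij}$, so that $r_i(F)=in_i$.

*Step 1: projection.* Let $\mathcal P$ be the polytope of nonnegative vectors $X$ supported on $\mathcal Z$ such that, for $i,j\in S$,
$$X_{ij}\le\hat n_i\hat n_j\ \ (i\ne j),\qquad X_{ii}\le\binom{\hat n_i}2,\qquad r_i(X)\le i\hat n_i .$$
Project $\widehat F$ onto $\mathcal P$. This is a convex quadratic program with integer data, so it is solvable in polynomial time. Round the result down to an integer vector $X$, which still lies in $\mathcal P$.

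To bound the error, label each node of $G$ by its degree. For each $i\in S$, delete $\max\{0,n_i-\hat n_i\}$ nodes with label $i$. Count the surviving edges by their labels, in the cells of $\mathcal Z$ only. This gives a point $X^\circ\in\mathcal P$.

The deletions for label $i$ remove at most $i\eta_i$ edges, and each cell is affected by at most two labels. So $X^\circ$ has squared distance at most $2\sum_{i\in S}i^2\eta_i^2$ from the restriction of $F$ to $\mathcal Z$. Hence $\|X^\circ-\widehat F\|^2\le C\mathcal E$.

The projection is at least as close to $\widehat F$ as $X^\circ$ is, and rounding moves it by at most $\sqrt{|\mathcal Z|}$. Therefore
$$\|X-F\|^2\le C\mathcal E. \tag{5}$$

*Step 2: the core.* Create $\hat n_i$ nodes with label $i$ for each $i\in S$. Place $X_{ij}$ distinct edges between labels $i$ and $j$, which the constraints of $\mathcal P$ allow.

Suppose $u,v$ have the same label and $\deg u\ge\deg v+2$. Then some neighbor $y\ne v$ of $u$ is not adjacent to $v$. Replace $uy$ by $vy$. This preserves $X$ and lowers the sum of squared degrees, so the process stops after polynomially many steps.

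At the end, the degrees within label $i$ differ by at most one and average at most $i$. Thus no node's degree exceeds its label.

*Step 3: the shortfall.* The nodes with label $i$ lack $R_i=i\hat n_i-r_i(X)\ge0$ edge ends in total. Put $R=\sum_{i\in S}R_i^2$. We claim that
$$R\le C\mathcal E^{3/2}. \tag{6}$$

Let $T$ be the union of $S$ and the set of positive degrees of $G$. First, $|S|\le\max S\le\sqrt{\mathcal E}$. Next, put $k=|T\setminus S|$. Nodes with these $k$ distinct degrees are incident to at least $(1+\dots+k)/2\ge k^2/4$ edges, all in unselected cells. Since counts are integers,
$$k^2/4\le\sum_{z\notin\mathcal Z}F_z\le\sum_{z\notin\mathcal Z}F_z^2\le\mathcal E .$$
Hence $|T|\le3\sqrt{\mathcal E}$.

Now $R_i=i(\hat n_i-n_i)+r_i(F-X)$. Row $i$ of $F-X$ has at most $|T|$ nonzero entries, and each cell lies in at most two rows. The Cauchy–Schwarz inequality gives
$$R\le2\sum_{i\in S}i^2\eta_i^2+16\,|T|\,\|F-X\|^2.$$
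Together with (5), this proves (6).

*Step 4: completion.* Put $t=\max\{\max S,\lceil R^{1/3}\rceil\}$, so that $t^2\le C\mathcal E$. Add a disjoint half graph of order $t$.

List the missing edge ends of the core label by label, and node by node within each label. Join them cyclically to $a_1,\dots,a_t$. Each core node lacks at most $\max S\le t$ ends, so no edge is repeated. Call the resulting simple graph $H$.

Every core node now has degree equal to its label, so the core edges contribute exactly $X$ to $F(H)$. For some integer $L$, each $a_k$ has degree $L+k$ or $L+k+1$. Each $b_l$ has degree $l$. Thus any degree is shared by at most two of the $a_k$ and at most one of the $b_l$.

It follows that each cell receives at most four half-graph edges. There are at most $t^2$ such edges, so their contribution to $F(H)$ has squared norm at most $4t^2$.

Group the remaining edges by core label $i$ and endpoint $a_k$. A group has at most $R_i/t+1$ edges, all in one cell. Each cell receives at most four groups. So their contribution has squared norm at most
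$$4\sum_{i\in S}t\,(R_i/t+1)^2\le8R/t+8t|S|\le16t^2 .$$
Therefore $\|F(H)-X\|\le6t$, and (5) completes the proof. □

### 6.2 The Synthetic Graph

THEOREM 5. *For $0<\epsilon\le1$, there is a polynomial-time $\epsilon$-edge-private algorithm that, on every graph $G$, outputs a simple graph $H$ whose dK-2 series satisfies*
$$\mathbb E\|F(H)-F(G)\|_2^2\le C\Big(\sum_{i\le j}\min\{F_{ij}(G),\,j/\epsilon\}^2+\frac1{\epsilon^2}\Big).$$
*Here $C$ is an absolute constant. The number of nodes of $H$ may differ from $n$.*

PROOF. Run SaP. For each $i\in S$, obtain $\hat n_i$ by rounding $n_i+\mathrm{Lap}(12/\epsilon)$ and clipping it to $[0,n]$. One edge changes $(n_i)$ by at most 4 in $\ell_1$, so this step is $(\epsilon/3)$-private. Then apply Lemma 7. By Theorem 1, the whole algorithm is $\epsilon$-private.

Given $\mathcal Z$, we have $\mathbb E(1+\eta_i^2)\le C/\epsilon^2$. Also,
$$|\mathcal Z|+\sum_{i\in S}i^2/\epsilon^2\le C\sum_{z\in\mathcal Z}\tau_z^2 .$$
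Lemma 4 and Theorem 2 now give $\mathbb E\,\mathcal E\le C(B_2(G)+\epsilon^{-2})$. □

For other $K$ and $p$, one can output the $n$-node graph whose series is nearest to $\widehat F$ in $\ell_p$. This at most doubles the distance to $F(G)$, so the bound of Theorem 2 still holds. We do not claim that this search is efficient.

## 7. CONCLUSION

For $\epsilon\le1$, we have determined up to constant factors the worst-case error of privately releasing a dK-series of fixed order, in terms of the number of edges and the maximum degree. Screening smoothed counts attains the oracle error on every graph, up to a constant factor and an additive $O(\epsilon^{-p})$. For dK-2 and squared error, an efficiently computed simple graph has the same guarantee.

These guarantees concern the dK-series and not other graph metrics. Our constants are large, and we have not evaluated the algorithms experimentally. Theorem 4 shows that some graphs admit error well below the oracle's. Finding the right dependence on $\epsilon$ in that theorem, and a generator that preserves its bound, are natural next steps.

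## 8. REFERENCES

[1] ACHARYA, J., SUN, Z., AND ZHANG, H. Differentially private Assouad, Fano, and Le Cam. In *Proc. of ALT* (2021).

[2] AMANATIDIS, G., GREEN, B., AND MIHAIL, M. Graphic realizations of joint-degree matrices. arXiv:1509.07076 (2015).

[3] BORGS, C., CHAYES, J., SMITH, A., AND ZADIK, I. Private algorithms can always be extended. arXiv:1810.12518 (2018).

[4] CALMON, F., DU, E., DWORK, C., FINLEY, B., AND FRANGURIDI, G. Debiasing functions of private statistics in postprocessing. In *Proc. of FORC* (2025).

[5] CORMODE, G., PROCOPIUC, C., SRIVASTAVA, D., SHEN, E., AND YU, T. Differentially private spatial decompositions. In *Proc. of ICDE* (2012).

[6] CORMODE, G., PROCOPIUC, C., SRIVASTAVA, D., AND TRAN, T. Differentially private summaries for sparse data. In *Proc. of ICDT* (2012).

[7] CZABARKA, É., DUTLE, A., ERDŐS, P. L., AND MIKLÓS, I. On realizations of a joint degree matrix. arXiv:1302.3548 (2013).

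[8] DONOHO, D. L., AND JOHNSTONE, I. M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 3 (1994).

[9] DWORK, C., AND ROTH, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci. 9*, 3–4 (2014).

[10] GJOKA, M., KURANT, M., AND MARKOPOULOU, A. 2.5K-graphs: from sampling to generation. In *Proc. of INFOCOM* (2013).

[11] IFTIKHAR, M., WANG, Q., AND LIN, Y. dK-Microaggregation: Anonymizing graphs with differential privacy guarantees. In *Proc. of PAKDD* (2020).

[12] IFTIKHAR, M., AND WANG, Q. dK-Projection: Publishing graph joint degree distribution with node differential privacy. In *Proc. of PAKDD* (2021).

[13] MAHADEVAN, P., KRIOUKOV, D., FALL, K., AND VAHDAT, A. Systematic topology analysis and generation using degree correlations. In *Proc. of SIGCOMM* (2006).

[14] PROSERPIO, D., GOLDBERG, S., AND MCSHERRY, F. Calibrating data to sensitivity in private data analysis. In *Proc. of VLDB* (2014). Full version: arXiv:1203.3453.

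[15] RASKHODNIKOVA, S., SMITH, A., WAGAMAN, C., AND ZAVYALOV, A. Local node differential privacy. arXiv:2602.15802 (2026).

[16] SALA, A., ZHAO, X., WILSON, C., ZHENG, H., AND ZHAO, B. Y. Sharing graphs using differentially private graph models. In *Proc. of IMC* (2011).

[17] STANTON, I., AND PINAR, A. Constructing and sampling graphs with a prescribed joint degree distribution. arXiv:1103.4875 (2011).

[18] WANG, Y., AND WU, X. Preserving differential privacy in degree-correlation based graph generation. *Trans. on Data Privacy 6*, 2 (2013).

[19] ZHANG, J., XIAO, X., AND XIE, X. PrivTree: A differentially private algorithm for hierarchical decompositions. In *Proc. of SIGMOD* (2016).
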